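# Distributed gradient methods: do stragglers matter?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse communication topologies have been proposed as a remedy for stragglers, on the evidence of experiments in which workers hold similar data. This paper determines what stragglers cost when $M$ workers hold arbitrary smooth, strongly convex functions, and gradient computations take i.i.d. random times and cannot be interrupted. For condition numbers $\kappa\ge M^2$ and high accuracy, the optimal wall-clock time is within a constant factor of the straggler-free optimum, uniformly in $M$, if and only if the computation time has tail $O(t^{-3/2})$. For Pareto times with index $1<a<3/2$, the optimal slowdown is $\Theta(M^{3/(2a)-1})$. The lower bound holds for all randomized algorithms. For every Pareto index $1<a<2$, gradient methods whose communication pattern is fixed in advance are polynomially slower than the optimum, whatever the topology.

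## 1 INTRODUCTION

In 2003, an application on the ASCI Q supercomputer was found to run at about half its predicted speed. The cause was brief interruptions of single processors, for which all the others had to wait (Petrini et al., 2003). Such *stragglers* are routine in shared clusters, where task durations have been fitted by a Pareto tail with index close to $1.26$ (Ananthanarayanan et al., 2014).

Two remedies are common in distributed training. If workers are interchangeable, one can proceed with the fastest ones (Chen et al., 2016; Begunov and Tyurin, 2026). If data can be replicated, one can reconstruct the missing gradients (Tandon et al., 2017).

Neglia, Xu, Towsley, and Calbi (2020) studied a third remedy. On a sparse topology, a slow worker immediately delays only its neighbors. In their experiments, with random computation times and no communication delay, rings converge sooner than cliques. They also showed that this benefit depends on the local datasets being statistically similar, and left open the case of dissimilar datasets, which is typical of federated learning.

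In that case no worker can be ignored, and it is unclear how much of the waiting can be avoided by any method. We answer this question for smooth, strongly convex problems with exact local gradients. Specifically,

1. we determine the optimal wall-clock time under heavy-tailed computation times, through a new algorithm and a matching lower bound, and find that stragglers cost only a constant factor exactly when their tail is $O(t^{-3/2})$;
2. we prove that no topology chosen in advance, static or time-varying, achieves this, because a constant slowdown then requires a tail $O(t^{-2})$.

Section 2 describes the problem and earlier work. Section 3 states and explains the results, and Section 4 discusses their limits. All proofs are in the appendices.

## 2 NOTATION AND BACKGROUND

Each of $M\ge2$ workers holds a function $F_j:\mathbb R^n\to\mathbb R$, for example the loss on its local dataset. The goal is to find the solution $w^*$ of
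$$\operatorname*{minimize}_w\ F(w)=\frac1M\sum_{j=1}^M F_j(w).\tag{1}$$
A *task* is the evaluation of $F_j$ and $\nabla F_j$ at one point by worker $j$.

In the consensus-based method considered by Neglia et al. (2020), worker $j$ updates its estimate as
$$w_j(k+1)=\sum_i A_{i,j}\,w_i(k)-\eta\nabla F_j(w_j(k)),\tag{2}$$
where the matrix $A$ is supported on the communication graph. The graph decides in advance which tasks wait for which.

More generally, as in the graph oracle model of Woodworth et al. (2018), we say that a method has a *fixed dataflow* if it works as follows. It first selects a finite, partially ordered set of tasks in which each worker's tasks are totally ordered. The selection may be random, but it is independent of the functions and of the computation times. A task starts after all its predecessors have ended, at a point in the linear span of the gradients they returned. Once all tasks have ended, the method outputs a point in the span of all gradients. This class includes (2) started at zero and gradient tracking, on any sequence of graphs, as well as methods with local steps, prescribed staleness, or client sampling.

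Let $\kappa$ be the condition number. Without stragglers, the accelerated gradient method reaches accuracy $\epsilon$ in about $\sqrt\kappa\log(1/\epsilon)$ iterations (Nesterov, 2004), and distributed methods cannot do better in general (Arjevani and Shamir, 2015). For $\kappa\ge M$, Katyusha achieves the same iteration count with only $\sqrt M$ tasks per iteration on average (Allen-Zhu, 2018), which is the optimal number of tasks (Woodworth and Srebro, 2016; Lan and Zhou, 2018). Both methods wait for every task they start.

Several works account for computation times. Zeng et al. (2021) relate the throughput of synchronous networks with heavy-tailed delays to their geometry, but do not consider optimization. Tyurin and Richtárik (2023) and Tyurin (2024) obtain optimal times for stochastic gradient methods with given worker speeds. They assume smoothness of $F$ only, and when the local functions differ their optimal method hears from every worker at every iteration. Tyurin et al. (2024) treat finite sums whose terms are available to all workers. Maranjyan et al. (2024) handle heavy tails by aborting a slow task and drawing a new computation time. This is not possible when the machine itself stalls.

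The closest work is by Glasgow and Wootters (2022), who prove linear convergence of an asynchronous variance-reduced method for (1). Their analysis relies on the memorylessness of exponential times, and they ask for more general delay models. To our knowledge, the optimal time for (1) under heavy-tailed computation times was not known.

## 3 ANALYSIS

Our model consists of four assumptions:

- **A1** each $F_j$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $\kappa\triangleq L/\mu\ge2$;
- **A2** a worker executes one task at a time, and tasks cannot be interrupted;
- **A3** each task lasts a fresh independent copy of a finite random variable $X\ge1$, whose value is learned only when the task ends;
- **A4** communication and all other operations take no time.

No similarity among the $F_j$ is assumed. An algorithm may use all past observations, and its own randomness, to choose when to start a task, at which idle worker, and at which point. It may know $\mu$, $L$, and the law of $X$. It is *$\epsilon$-accurate* if its output satisfies $\mathbb E\|\hat w-w^*\|^2\le\epsilon\|w^*\|^2$ on every instance, in every dimension. We denote by $T(\epsilon)$ the infimum, over such algorithms, of the worst-case expected running time.

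The longest of $m$ tasks typically lasts
$$Q(m)\triangleq\sup\{t:\ \mathbb P(X\ge t)\ge1/m\}.$$
For the Pareto law $\mathbb P(X>t)=t^{-a}$, $t\ge1$, this equals $m^{1/a}$. We also define
$$N\triangleq M\left\lceil\sqrt{\min(\kappa,M^2)/M}\,\right\rceil,$$
which is of order $M^{3/2}$ when $\kappa\ge M^2$. We say that $\epsilon$ is *small* if $\epsilon\le(\kappa M)^{-C_*}$, for a sufficiently large absolute constant $C_*$.

Our first result is an upper bound (Appendices B and C).

**Proposition 3.1.** *Assume A1–A4, and that $\mathbb P(X>t)\le(\sigma/t)^a$ for all $t>0$, with $1<a<2$. For every $\epsilon\in(0,1)$,*
$$T(\epsilon)\le C\left[\sqrt\kappa+\Big(1+\frac{\sqrt\kappa}{M}\Big)N^{1/a}\right]\log\frac\kappa\epsilon,\tag{3}$$
*where $C$ depends only on $a$ and $\sigma$.*

The converse holds for every law of $X$ (Appendices D and E).

**Proposition 3.2.** *Assume A1–A4. There is an absolute constant $c>0$ such that, for small $\epsilon$,*
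$$T(\epsilon)\ge c\left[\sqrt\kappa+\frac{Q(N)}{\log(1+M/\sqrt\kappa)}\right]\log\frac1\epsilon.\tag{4}$$
*This holds even if all the $F_j$ are quadratic.*

For Pareto times with $1<a<2$ and small $\epsilon$, the two bounds differ by a factor $O(\log M)$ for all $M$ and $\kappa$. For $\kappa\ge M^2$ they match up to constants.

**Corollary 3.3.** *Assume A1–A4, fix the law of $X$, and consider all $M\ge2$, $\kappa\ge M^2$, and small $\epsilon$.*

1. *The slowdown $T(\epsilon)/(\sqrt\kappa\log(1/\epsilon))$ is bounded if and only if $\mathbb P(X>t)=O(t^{-3/2})$.*
2. *For the Pareto law with index $a>1$,*
$$T(\epsilon)=\Theta\!\left(\max\big\{1,\,M^{\frac{3}{2a}-1}\big\}\,\sqrt\kappa\,\log\frac1\epsilon\right).$$

The next result shows that a good topology is not enough (Appendix F).

**Proposition 3.4.** *Assume A1–A4, $\kappa\ge M$, and $\epsilon$ small. Every $\epsilon$-accurate method with a fixed dataflow has worst-case expected running time at least*
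$$c\,\frac{Q(M)}{\sqrt M}\,\sqrt\kappa\,\log\frac1\epsilon,$$
*where $c>0$ is an absolute constant.*

A fixed dataflow can therefore have bounded slowdown only if $Q(M)=O(\sqrt M)$, that is, $\mathbb P(X>t)=O(t^{-2})$. Table 1 compares the rates.

*Table 1: Slowdown for Pareto times with $1<a<2$, $\kappa\ge M^2$, and small $\epsilon$. The first two rows multiply the known iteration bounds by the expected wait per iteration.*

| Method | Slowdown | $a=3/2$ | $a=5/4$ |
|---|---|---|---|
| Accelerated gradient with all-reduce | $O(M^{1/a})$ | $M^{2/3}$ | $M^{4/5}$ |
| Synchronous Katyusha, batch $\sqrt M$ | $O(M^{1/(2a)})$ | $M^{1/3}$ | $M^{2/5}$ |
| Any fixed dataflow | $\Omega(M^{1/a-1/2})$ | $M^{1/6}$ | $M^{3/10}$ |
| Optimal | $\Theta(\max\{1,M^{3/(2a)-1}\})$ | $1$ | $M^{1/5}$ |

We now explain informally where the exponent $3/2$ comes from.

**Tasks per iteration.** Accelerated convergence needs about $\sqrt M$ tasks per iteration. Each additional task is another chance to lose a worker for a long time. Our algorithm therefore keeps most workers idle.

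**How long a worker can be missed.** If tasks go to randomly chosen workers, the stragglers form a random subset of the workers. Neglia et al. (2020, Proposition 3.3) use the variance of sampling without replacement to explain why a random split of the data is harmless. We apply the same formula to the split between idle and busy workers. Omitting one random worker perturbs an average over workers by a relative amount $1/M$, which an accelerated method tolerates for about $M$ iterations. These iterations contain $M^{3/2}$ tasks. The longest of them does not dominate the running time precisely when $Q(M^{3/2})=O(M)$. The hard instances of Proposition 3.2 force both effects: they require order $M^{3/2}$ tasks, then an answer from every worker, and so on repeatedly.

**Averaging over time.** While a worker is absent, the iterates become correlated with its identity, so gradient estimates are biased. We control this bias with the update
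$$z(k)=\sum_{r\ge1}\frac{\omega_r}{W}\,z(k-r)-\frac1W\,v_k,\qquad W=\sum_r\omega_r,\tag{5}$$
where $v_k$ is a gradient estimate. It has the form of (2), with past iterates in place of neighbors. The weights $\omega_r$ decay as a power of $r$. The update then damps motion at every time scale, and the damping at scale $r$ compensates for absences of about $r$ iterations.

## 4 CONCLUSIONS

Even when each worker holds data that no other worker has, stragglers with infinite variance can cost only a constant factor. The boundary is the tail $t^{-3/2}$, and a gradient method can reach it only by reacting to the observed delays.

The results assume exact gradients and identically distributed computation times. A factor $O(\log M)$ separates our Pareto bounds when $\kappa<M^2$, and the hard instances have very large dimension. We have not optimized the constants or tested the algorithm experimentally. Noisy gradients and workers with different delay distributions remain open.

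## References

Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *JMLR*, 2018.

G. Ananthanarayanan, M. C.-C. Hung, X. Ren, I. Stoica, A. Wierman, and M. Yu. GRASS: Trimming stragglers in approximation analytics. *NSDI*, 2014.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NIPS*, 2015.

H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.

G. Begunov and A. Tyurin. Do we need asynchronous SGD? On the near-optimality of synchronous methods. arXiv:2602.03802, 2026.

Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. RECAPP: Crafting a more efficient catalyst for convex optimization. *ICML*, 2022.

J. Chen, X. Pan, R. Monga, S. Bengio, and R. Jozefowicz. Revisiting distributed synchronous SGD. arXiv:1604.00981, 2016.

S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.

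M. Glasgow and M. Wootters. Asynchronous distributed optimization with stochastic delays. *AISTATS*, 2022.

D. Kovalev, S. Horváth, and P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. *ALT*, 2020.

G. Lan and Y. Zhou. An optimal randomized incremental gradient method. *Mathematical Programming*, 2018.

H. Lin, J. Mairal, and Z. Harchaoui. A universal catalyst for first-order optimization. *NIPS*, 2015.

A. Maranjyan, O. Shaikh Omar, and P. Richtárik. MindFlayer SGD: Efficient parallel SGD in the presence of heterogeneous and random worker compute times. arXiv:2410.04285, 2024.

G. Neglia, C. Xu, D. Towsley, and G. Calbi. Decentralized gradient methods: does topology matter? *AISTATS*, 2020.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

F. Petrini, D. J. Kerbyson, and S. Pakin. The case of the missing supercomputer performance. *SC*, 2003.

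R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis. Gradient coding: Avoiding stragglers in distributed learning. *ICML*, 2017.

A. Tyurin. Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. arXiv:2408.04929, 2024.

A. Tyurin, K. Gruntkowska, and P. Richtárik. Freya PAGE: First optimal time complexity for large-scale nonconvex finite-sum optimization with heterogeneous asynchronous computations. arXiv:2405.15545, 2024.

A. Tyurin and P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. *NeurIPS*, 2023.

S. Vaswani, F. Bach, and M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. *AISTATS*, 2019.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.

B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.

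Y. Zeng, J. Tan, and C. H. Xia. Fork and join queueing networks with heavy tails: Scaling dimension and throughput limit. *Journal of the ACM*, 2021.

## A Notation and reminders

A convex function $D$ with $L$-Lipschitz gradient satisfies (Nesterov, 2004, Thm. 2.1.5)
$$\langle\nabla D(q),q-x\rangle\ge D(q)-D(x)+\frac1{2L}\|\nabla D(q)-\nabla D(x)\|^2.\tag{6}$$
We write
$$D_j(x)=F_j(x)-F_j(w^*)-\langle\nabla F_j(w^*),x-w^*\rangle\ge0.$$
For points $p=(p_1,\dots,p_M)$ with mean $\bar p$, let $\Phi(p)=\frac1M\sum_jD_j(p_j)$. Strong convexity and (6) give
$$\|\bar p-w^*\|^2\le\frac2\mu\Phi(p),\qquad\frac1M\sum_j\|\nabla D_j(p_j)\|^2\le2L\,\Phi(p).\tag{7}$$

The variance of a random vector is the trace of its covariance matrix. Suppose $B$ vectors are drawn without replacement from a population of $S$ vectors with variance $V$. Their mean has variance
$$\frac{S-B}{B(S-1)}\,V,\tag{8}$$
and two distinct centered draws have non-positive expected inner product.

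Finally, a union bound shows that the maximum of $m$ non-negative variables with tails at most $(\sigma/t)^a$ has mean at most $\frac a{a-1}\sigma m^{1/a}$.

## B The algorithm

In Appendices B and C, constants may depend on $a$ and $\sigma$. The basic routine is a *phase* of $K$ iterations. It uses the coupling of Katyusha (Allen-Zhu, 2018) in loopless form (Kovalev et al., 2020), with one point per component as in Lan and Zhou (2018). The update (5) and the treatment of absent workers are specific to our problem.

Let $M\ge300$ and $b=\lceil\sqrt M\rceil$, so that $b\le M/16$ and $b^3\le M^2$. Let $C_0=10^4/(2-a)$, and let $K$ be an integer with $2C_0\le K\le M$. Set
$$H=\frac K{C_0},\qquad\beta=\frac{a+2}2,\qquad\tau=\frac{\sigma(2bK)^{1/a}}K,$$
$$\omega_r=\frac LH\Big(2\cdot\mathbb 1_{r=1}+K^{\beta-2}r^{-\beta}\Big),\qquad r=1,\dots,2K.$$
These weights satisfy
$$W\ge\frac{2L}H,\qquad\sum_rr\,\omega_r\le\frac{6L}{(2-a)H},\qquad\sum_{r>K}\omega_r\ge\frac L{4HK}.\tag{9}$$

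A phase receives points $z(0)$ and $p_1,\dots,p_M$. We put $z(l)=z(0)$ for $l<0$.

**Initialization.** Every worker computes $\nabla F_j(p_j)$. Define
$$c_j=\nabla F_j(p_j)-\frac1M\sum_i\nabla F_i(p_i),\qquad f_j(x)=F_j(x)-\langle c_j,x\rangle.$$
These stay fixed during the phase. Set $s_j=p_j$. The gradients $\nabla f_j(s_j)$ are stored throughout.

**Iteration $k=1,\dots,K$.** Let $A_k$ be the set of idle workers and $\rho=b/|A_k|$.

1. Set $y=\sum_r\omega_rz(k-r)/W$ and, for $j\in A_k$,
$$q_j=\frac1Hy+\rho s_j+\Big(1-\frac1H-\rho\Big)p_j.$$
2. Draw a uniform ordered sample of $2b$ distinct workers from $A_k$. Give each a *job* of two consecutive tasks, at $q_j$ and at $p_j$.
3. Wait until time $\tau$ has elapsed and at most $b$ workers in the whole system are busy. Among the sampled workers that have finished, let $S_k$ be the first $b$ in the order of the sample. Discard the results of all other jobs.
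4. With $\Delta_j=\nabla f_j(q_j)-\nabla f_j(s_j)$, set
$$v_k=\frac1M\sum_{j\in A_k}\nabla f_j(s_j)+\frac1{M\rho}\sum_{j\in S_k}\Delta_j,\qquad z(k)=y-\frac{v_k}W.$$
5. Set $s_j\leftarrow p_j$ for $j\in S_k$. Then set $p_j\leftarrow q_j+(z(k)-y)/H$ for all $j\in A_k$.

Step 3 ensures that $S_k$ exists and that $|A_k|\ge M-b$. In particular, $q_j$ is a convex combination.

**Output.** Wait until all workers are idle. Let $p_j(k)$ and $s_j(k)$ denote the values at the start of iteration $k$. Return
$$p_j^+=\frac1K\sum_{k=1}^K\big(\mathbb 1_{j\in A_k}\,p_j(k)+\mathbb 1_{j\notin A_k}\,p_j(1)\big).$$

**Lemma B.1.** *A phase has expected duration $O\big(K+(M+K\sqrt M)^{1/a}\big)$. With $C_1=3C_0/(2-a)$,*
$$\mathbb E\,\Phi(p^+)\le\frac18\Phi(p)+\frac{C_1L}{K^2}\|z(0)-w^*\|^2.$$

*Proof.* **Duration.** Index each job $\iota$ by its iteration $l(\iota)$ and its position in the sample. The durations $Y_\iota$ of the $2bK$ jobs are i.i.d., and $\mathbb P(Y_\iota>t)\le8(\sigma/t)^a$.

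An iteration lasts beyond $\tau$ only while more than $b$ workers are busy. The iterations therefore take at most $K\tau+\sum_\iota Y_\iota/b$ in total. The final wait is at most $\max_\iota Y_\iota$, and the initialization lasts the maximum of $M$ copies of $X$. Taking expectations proves the first claim.

**Conditioning.** Until the last step, we condition on all the $Y_\iota$. They determine when each iteration ends and which positions of the sample form $S_k$. They also determine the set $J_k$ of earlier jobs still running when iteration $k$ starts, and $|J_k|\le b$.

The remaining randomness is the choice of workers. Given the past, $S_k$ is a uniform $b$-subset of $A_k$. By symmetry, $A_k$ is a uniform subset of its size, and the worker $j(\iota)$ of each job is uniform. We write $\mathbb E_k$ for the expectation given the first $k-1$ samples.

Let $e_j=\nabla f_j(w^*)$, so that $\nabla D_j=\nabla f_j-e_j$. The $e_j$ are the vectors $-\nabla D_j(p_j(1))$ minus their mean. Writing $\Phi$ for the value $\Phi(p)$ at the input, (7) gives
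$$\sum_je_j=0,\qquad V\triangleq\frac1M\sum_j\|e_j\|^2\le2L\Phi.\tag{10}$$

**One iteration.** For $j\in A_k$, with $p_j=p_j(k)$ and $s_j=s_j(k)$,
$$y-w^*=(q_j-w^*)+H\rho\,(q_j-s_j)+(H-1-H\rho)(q_j-p_j).$$
Applying (6) to the three terms yields
$$\langle\nabla D_j(q_j),y-w^*\rangle\ge HD_j(q_j)-H\rho D_j(s_j)-(H-1-H\rho)D_j(p_j)+\frac{H\rho}{2L}\|\Delta_j\|^2.$$
Smoothness and step 5 give
$$HD_j(p_j(k+1))\le HD_j(q_j)+\langle\nabla D_j(q_j),z(k)-y\rangle+\frac L{2H}\|z(k)-y\|^2,$$
$$\mathbb E_kD_j(s_j(k+1))=(1-\rho)D_j(s_j)+\rho D_j(p_j).$$
Define
$$\Psi_k=H\big(\Phi(p(k))+\Phi(s(k))\big),\qquad G_k=\frac1M\sum_{j\in A_k}D_j(p_j(k)),\qquad\xi_k=\frac1M\sum_{j\notin A_k}e_j,$$
and $\bar v_k=\mathbb E_kv_k=\frac1M\sum_{j\in A_k}\nabla f_j(q_j)$. The points of busy workers do not change. Summing the three relations over $A_k$ and using (10), we obtain
$$\begin{aligned}\mathbb E_k\Psi_{k+1}\le{}&\Psi_k-G_k+\mathbb E_k\langle\bar v_k+\xi_k,z(k)-w^*\rangle\\&-\frac{H\rho}{2LM}\sum_{j\in A_k}\|\Delta_j\|^2+\frac L{2H}\mathbb E_k\|z(k)-y\|^2.\end{aligned}\tag{11}$$

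Since $z(k)=y-v_k/W$, formula (8) gives
$$\mathbb E_k\langle\bar v_k-v_k,z(k)-w^*\rangle=\frac{\mathbb E_k\|v_k-\bar v_k\|^2}W\le\frac1{WM^2\rho}\sum_{j\in A_k}\|\Delta_j\|^2.$$
The negative sum in (11) absorbs this term, because $W\ge2L/H$ and $M\rho^2\ge1$.

Next, $v_k=\sum_r\omega_r(z(k-r)-z(k))$, so
$$\langle v_k,z(k)-w^*\rangle=\sum_r\frac{\omega_r}2\Big(\|z(k-r)-w^*\|^2-\|z(k)-w^*\|^2-\|z(k)-z(k-r)\|^2\Big).$$
By (9) and Jensen's inequality,
$$\frac L{2H}\|z(k)-y\|^2\le\frac14\sum_r\omega_r\|z(k)-z(k-r)\|^2.$$
Put $\mathcal E=\mathbb E\sum_{k,r}\omega_r\|z(k)-z(k-r)\|^2$. Summing (11) over $k$ and telescoping gives
$$\mathbb E\sum_kG_k\le2H\Phi+\frac{3L\,\|z(0)-w^*\|^2}{(2-a)H}-\frac{\mathcal E}4+\mathbb E\sum_k\langle\xi_k,z(k)-w^*\rangle.\tag{12}$$

**The absent workers.** Let $\bar e_l$ be the mean of $e_j$ over $A_l$, and let $\eta_\iota=e_{j(\iota)}-\bar e_{l(\iota)}$. Then
$$\xi_k=\frac1M\sum_{\iota\in J_k}\eta_\iota+\chi_k,\qquad\chi_k\triangleq\frac1M\sum_{\iota\in J_k}\bar e_{l(\iota)}.$$
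We have $\mathbb E_{l(\iota)}\eta_\iota=0$ and $\mathbb E\|\eta_\iota\|^2\le V$. For distinct jobs, $\mathbb E\langle\eta_\iota,\eta_{\iota'}\rangle\le0$: it vanishes if their iterations differ, and otherwise they are distinct draws without replacement.

Consider $\iota\in J_k$, with age $d=k-l(\iota)\ge1$. For $r>d$, the point $z(k-r)$ is known before the worker of $\iota$ is drawn. Hence
$$\mathbb E\langle\eta_\iota,z(k)-w^*\rangle=\frac1d\sum_{r=d+1}^{2d}\mathbb E\langle\eta_\iota,z(k)-z(k-r)\rangle.$$
The contribution of the $\eta_\iota$ to (12) is therefore $\mathbb E\sum_{k,r}\langle\zeta_{k,r},z(k)-z(k-r)\rangle$. Here $\zeta_{k,r}$ is the sum of $\eta_\iota/(Md)$ over the jobs in $J_k$ whose age satisfies $d<r\le2d$. By Young's inequality, this contribution is at most
$$\frac{\mathcal E}8+2\sum_{k,r}\frac{\mathbb E\|\zeta_{k,r}\|^2}{\omega_r}.$$
Let $d_\iota$ be the largest age reached by job $\iota$, or $0$ if it belongs to no $J_k$. The cross terms in $\mathbb E\|\zeta_{k,r}\|^2$ are non-positive, so
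$$2\sum_{k,r}\frac{\mathbb E\|\zeta_{k,r}\|^2}{\omega_r}\le\frac{2V}{M^2}\sum_\iota\sum_{d=1}^{d_\iota}\frac1d\cdot\frac HLK^{2-\beta}(2d)^\beta\le16H\Phi\sum_\iota\Big(\frac{d_\iota}K\Big)^\beta,\tag{13}$$
where we used (10) and $K\le M$.

We turn to $\chi_k$. By (8) and (10), $\mathbb E\bar e_l=0$ and $\mathbb E\|\bar e_l\|^2\le2bV/M^2$. Thus
$$\mathbb E\chi_k=0,\qquad\mathbb E\|\chi_k\|^2\le\frac{2b^3V}{M^4}\le\frac{2V}{M^2}.$$
We may therefore replace $w^*$ by $z(0)$, which equals $z(k-r)$ for every $r>K$. Young's inequality and (9) give
$$\mathbb E\sum_k\langle\chi_k,z(k)-w^*\rangle\le\frac{\mathcal E}8+2K\cdot\frac{4HK}L\cdot\frac{2V}{M^2}\le\frac{\mathcal E}8+32H\Phi.\tag{14}$$

**Averaging over durations.** Every iteration lasts at least $\tau$, so $d_\iota\le\min(K,Y_\iota/\tau)$. By the choice of $\tau$,
$$\mathbb E\sum_\iota\Big(\frac{d_\iota}K\Big)^\beta\le2bK\int_0^1\beta t^{\beta-1}\,8\Big(\frac\sigma{tK\tau}\Big)^adt=\frac{8\beta}{\beta-a}\le\frac{32}{2-a}.$$
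The terms in $\mathcal E$ cancel when we combine (12)–(14), leaving
$$\frac1K\,\mathbb E\sum_kG_k\le\frac{546}{(2-a)C_0}\Phi+\frac{C_1L}{K^2}\|z(0)-w^*\|^2.$$
The coefficient of $\Phi$ is less than $1/16$. Finally, $\mathbb P(j\notin A_k)\le b/M\le1/16$, so convexity gives $\mathbb E\Phi(p^+)\le\frac1K\mathbb E\sum_kG_k+\Phi/16$. ∎

## C Proof of Proposition 3.1

If $M$ is bounded by a constant, the synchronous accelerated gradient method already satisfies (3). We assume from now on that $M$ is sufficiently large. Let $C_2=\max(2C_0,4\sqrt{C_1})$.

### C.1 The case $C_2\sqrt\kappa\le M$

Start from $p_j=0$. Repeat phases with $K=\lceil C_2\sqrt\kappa\rceil$ and $z(0)=\bar p$, passing each output $p^+$ to the next phase. By Lemma B.1 and (7), each phase divides $\mathbb E\Phi$ by at least $4$.

Initially $\Phi\le L\|w^*\|^2/2$. After $i$ phases, $\mathbb E\|\bar p-w^*\|^2\le\kappa4^{-i}\|w^*\|^2$. Each phase takes expected time $O(\sqrt\kappa+N^{1/a})$, which proves (3).

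### C.2 The case $C_2\sqrt\kappa>M$

We use an outer proximal loop (Lin et al., 2015). To avoid a logarithmic loss we debias its steps, following Asi et al. (2021) and Carmon et al. (2022).

**Sweeps.** Let $K_i=2^i\lceil2C_0\rceil$. A *sweep* from $x$ sets all $p_j=x$ and runs phases of lengths $K_0,K_1,\dots$, up to the last one not exceeding $M$. Every phase uses $z(0)=x$ and the points returned by the previous phase. The sweep returns the final $\bar p$. Its expected duration is
$$O\big(M+M^{1/a}\log M+M^{3/(2a)}\big)=O\big(M+M^{3/(2a)}\big).\tag{15}$$

Let $C_3=\max(2C_1,K_0^2/8)$. By induction, Lemma B.1 gives $\mathbb E\Phi\le C_3L\|x-w^*\|^2/K_i^2$ after the phase of length $K_i$. The last length exceeds $M/2$. By (7), a sweep therefore divides the expected squared distance to the minimizer by at least $16$, on any instance with condition number at most
$$\kappa_0\triangleq M^2/\max(128C_3,C_2^2).$$
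For large $M$, we have $2\le\kappa_0<\kappa$.

**Unbiased proximal steps.** Let $\lambda=L/(\kappa_0-1)\ge\mu$ and
$$F_\lambda(y)=\min_x\Big\{F(x)+\frac\lambda2\|x-y\|^2\Big\},$$
with minimizer $x_y$. This Moreau envelope is $\lambda$-smooth and $(\mu/2)$-strongly convex. It is minimized at $w^*$, and $\nabla F_\lambda(y)=\lambda(y-x_y)$.

The functions $F_j+\frac\lambda2\|\cdot-y\|^2$ are $\lambda$-strongly convex and $\kappa_0\lambda$-smooth. Successive sweeps on them from $x^0=y$ produce points with $\mathbb E\|x^i-x_y\|^2\le16^{-i}\|y-x_y\|^2$. Draw $I\ge1$ independently with $\mathbb P(I=i)=2^{-i}$, run $I$ sweeps, and set
$$g=\lambda2^I(x^{I-1}-x^I).$$
This takes two sweeps on average. By telescoping, $\mathbb Eg=\nabla F_\lambda(y)$. Moreover,
$$\mathbb E\|g\|^2\le\sum_{i\ge1}2^i\cdot25\cdot16^{-i}\,\|\nabla F_\lambda(y)\|^2\le4\|\nabla F_\lambda(y)\|^2.$$

**Outer loop.** Acceleration tolerates noise of this kind (Vaswani et al., 2019), and we include the short argument. Let $\Gamma_0=0$, and define $\gamma_t>0$ by $\Gamma_t=\Gamma_{t-1}+\gamma_t=16\lambda\gamma_t^2$. Then $\Gamma_t\ge t^2/(64\lambda)$. Starting from $z_0=x_0$, iterate
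$$y_t=\frac{\Gamma_{t-1}x_{t-1}+\gamma_tz_{t-1}}{\Gamma_t},\qquad x_t=y_t-\frac{g_t}{4\lambda},\qquad z_t=z_{t-1}-\gamma_tg_t,$$
where $g_t$ is the estimate at $y_t$. Write $\nabla_t=\nabla F_\lambda(y_t)$. Given the past,
$$\mathbb EF_\lambda(x_t)\le F_\lambda(y_t)-\frac{\|\nabla_t\|^2}{8\lambda},$$
$$\tfrac12\mathbb E\|z_t-w^*\|^2\le\tfrac12\|z_{t-1}-w^*\|^2-\gamma_t\langle\nabla_t,z_{t-1}-w^*\rangle+2\gamma_t^2\|\nabla_t\|^2.$$
Convexity gives
$$\Gamma_tF_\lambda(y_t)\le\Gamma_{t-1}F_\lambda(x_{t-1})+\gamma_tF_\lambda(w^*)+\gamma_t\langle\nabla_t,z_{t-1}-w^*\rangle.$$
It follows that $\Gamma_t(F_\lambda(x_t)-F_\lambda(w^*))+\frac12\|z_t-w^*\|^2$ does not increase in expectation. Hence
$$\mathbb E\|x_t-w^*\|^2\le\frac{128\lambda}{\mu t^2}\|x_0-w^*\|^2.$$

Restarting every $\lceil16\sqrt{\lambda/\mu}\,\rceil=O(\sqrt\kappa/M)$ steps halves the expected squared error each time. Each step costs (15) in expectation, and $M^{3/2}=O(N)$ in the present case. This proves (3). ∎

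## D Hard instances

We modify the chain of Nesterov (2004). Each coordinate is replaced by a tensor block, so that crossing a link requires answers from many workers.

### D.1 Construction

Fix $\delta_0=1$ and $\delta_1,\dots,\delta_m\in(0,1]$. In $\mathbb R^M$, let $\mathbf 1_j$ be the $j$-th standard basis vector and $\mathbf 1$ the all-ones vector. Put
$$u=\mathbf 1/\sqrt M,\qquad u_{\ell,j}=\mathbf 1_j-\mathbf 1/M+\delta_\ell u.$$
The variable is $x=(x_0,\dots,x_m)$, with $x_0\in\mathbb R$ and $x_\ell\in(\mathbb R^M)^{\otimes\ell}$. We write $x_\ell\cdot v$ for the contraction of the last tensor factor with $v$. With $\nu=(\kappa-1)/6\ge\kappa/12$, define
$$F_j(x)=\frac\mu2\Big(\|x\|^2+\nu(x_0-1)^2+\nu\sum_{\ell=1}^m\big\|\sqrt{\delta_{\ell-1}\delta_\ell}\,x_{\ell-1}-x_\ell\cdot u_{\ell,j}\big\|^2\Big).\tag{16}$$
We call the $\ell$-th term of the sum *link* $\ell$. Since $\|u_{\ell,j}\|^2\le2$, the quadratic form multiplying $\nu$ is at most $6\|x\|^2$, so A1 holds. We write $\nabla F_j(x)=B_jx-g$, where $g$ is supported on block $0$ and does not depend on $j$.

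**Lemma D.1.** *Let $\theta_\ell=1/(\delta_\ell\sqrt\nu)$. The last block $w_m^*$ of the minimizer is a multiple of $u^{\otimes m}$. If $\epsilon$ is small and*
$$\sum_{\ell=1}^m\log(1+\theta_\ell)\le\frac18\log\frac1\epsilon,\tag{17}$$
*then $\|w_m^*\|^2>8\epsilon\|w^*\|^2$.*

*Proof.* The average over $j$ of link $\ell$ is
$$\big\|\sqrt{\delta_{\ell-1}\delta_\ell}\,x_{\ell-1}-\delta_\ell\,x_\ell\cdot u\big\|^2+\frac1M\sum_j\|x_\ell\cdot(\mathbf 1_j-\mathbf 1/M)\|^2.$$
Projecting every $x_\ell$ onto $u^{\otimes\ell}$ therefore does not increase $F$. Thus $w_\ell^*=\alpha_\ell\delta_\ell^{-1/2}u^{\otimes\ell}$, where, with $\alpha_{-1}=1$, the scalars $\alpha_\ell$ minimize
$$\sum_{\ell=0}^m\Big(\theta_\ell\alpha_\ell^2+\frac{(\alpha_{\ell-1}-\alpha_\ell)^2}{\theta_\ell}\Big).$$
Let $\phi_\ell=(\alpha_{\ell-1}-\alpha_\ell)/\theta_\ell$ and $\phi_{m+1}=0$. The optimality conditions read
$$\phi_\ell=\phi_{\ell+1}+\theta_\ell\alpha_\ell,\qquad\alpha_{\ell-1}=\alpha_\ell+\theta_\ell\phi_\ell.$$
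Solving backwards from $\alpha_m$ shows that $0<\alpha_m\le\dots\le\alpha_{-1}=1$.

We claim that $\phi_{\ell+1}\le\alpha_\ell$ for all $\ell$. This holds for $\ell=m$. If it holds for $\ell$, then $\phi_\ell\le(1+\theta_\ell)\alpha_\ell$, and
$$\phi_\ell\le\Big(\frac1{1+\theta_\ell}+\theta_\ell\Big)\phi_\ell\le\alpha_{\ell-1}\le(1+\theta_\ell)^2\alpha_\ell.$$
This proves the claim. The last inequality, with $\theta_0\le\sqrt6$ and (17), also gives
$$\|w_m^*\|^2\ge\alpha_m^2\ge\prod_{\ell=0}^m(1+\theta_\ell)^{-4}\ge\frac{\sqrt\epsilon}{150}.$$
On the other hand, $\|w^*\|^2=\sqrt\nu\sum_\ell\theta_\ell\alpha_\ell^2\le\sqrt\nu\,\phi_0\le\sqrt\kappa$. For small $\epsilon$, the ratio exceeds $8\epsilon$. ∎

### D.2 The directions reached by a schedule

A *schedule* lists the worker, start time, and end time of each task. We may assume that the algorithm stops almost surely. We extend its schedule by keeping all workers busy forever afterwards, so that all times below are finite.

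Given a schedule, we build an orthonormal basis of each block and assign a time $t(y)$ to each basis vector $y$. Block $0$ has the vector $1$, with time $0$. For a basis vector $y$ of block $\ell-1$, proceed as follows.

1. For each worker, find the first time at which it completes a task begun at or after $t(y)$.
2. Order the workers $j_1,\dots,j_M$ by these times, breaking ties by index.
3. Apply Gram–Schmidt to the linearly independent vectors $u_{\ell,j_1},\dots,u_{\ell,j_M}$, obtaining $o_1,\dots,o_M$.
4. The *$i$-th child* of $y$ is $y\otimes o_i$. Assign it the time found for worker $j_i$.

Let $\mathcal K_t$ be the span of all basis vectors with time at most $t$.

Independently of everything else, draw independent ranks $I_1,\dots,I_m\in\{1,\dots,M\}$ with
$$\mathbb P(I_\ell\le i)=\frac{i\delta_\ell^2}{1-i/M+i\delta_\ell^2}.\tag{18}$$
Let $t_0=0$. Let $t_\ell$ be the first time at which $I_\ell$ distinct workers have completed a task begun at or after $t_{\ell-1}$.

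**Lemma D.2.** *If worker $j$ executes a task from time $t$ to time $t'$, then $B_j\mathcal K_t\subseteq\mathcal K_{t'}$. Moreover, for every $t$,*
$$\operatorname{dist}(w^*,\mathcal K_t)^2\ge\|w_m^*\|^2\;\mathbb P(t_m>t\mid\text{schedule}).$$

*Proof.* Let $x\in\mathcal K_t$, and let $r_\ell$ be the vector inside the norm in link $\ell$. A parent has an earlier time than its children. Hence $r_\ell$ is a combination of basis vectors $y$ of block $\ell-1$ with $t(y)\le t$.

The vector $B_jx$ is a combination of $x$, the vector of block $0$, the $r_\ell$, and the $r_\ell\otimes u_{\ell,j}$. For each $y$ as above, the given task begins at or after $t(y)$. By construction, $y\otimes u_{\ell,j}$ is then spanned by children of $y$ with time at most $t'$. This proves the first claim.

Any $i$ of the vectors $u_{\ell,j}$ have Gram matrix $\mathrm{Id}+(\delta_\ell^2-1/M)\mathbf 1\mathbf 1^\top$, and each has inner product $\delta_\ell$ with $u$. The projection of $u$ onto their span thus has squared norm (18). In other words, $\langle u,o_i\rangle^2=\mathbb P(I_\ell=i)$, whatever the order of the workers.

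Descend from block $0$ by taking the $I_\ell$-th child at step $\ell$. This reaches a given basis vector $y$ of block $m$ with probability $\langle u^{\otimes m},y\rangle^2$, and then $t(y)=t_m$. Summing over the $y$ with $t(y)>t$ proves the second claim. ∎

### D.3 Arbitrary algorithms

An algorithm need not query points in the span of past gradients. We handle this with a random rotation, in the spirit of the reduction to Krylov methods of Chewi et al. (2023).

**Lemma D.3.** *Let $\epsilon$ be small and assume (17). Suppose that $\mathbb P(t_m\le t^*)\le1/8$ for the schedule of every algorithm on every input. Then $T(\epsilon)\ge t^*/8$.*

*Proof.* Let $d$ be the dimension of (16). Since $X\ge1$, an algorithm submits at most $P=M(\lfloor t^*\rfloor+1)+1$ points by time $t^*$, counting its output. Let $d'=16dP$, and fix a unit vector $f\in\mathbb R^{d'}$. On $d\times d'$ matrices $Y$, consider the functions
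$$\tfrac12\operatorname{Tr}(Y^\top B_jY)-g^\top Yf.$$
They satisfy A1, and their average is minimized at $w^*f^\top$. Present them to the algorithm through a uniformly random isometry $U:\mathbb R^{d\times d'}\to\mathbb R^{dd'}$. Reveal $U(gf^\top)$ for free, so that function values can be computed from gradients.

At any moment, let $\mathcal V$ be the span of this vector, the points already submitted, and the gradients already returned. Replacing $U$ by an isometry whose inverse agrees with $U^{-1}$ on $\mathcal V$ leaves the history unchanged. Conditionally on the history and on $U^{-1}|_{\mathcal V}$, the restriction of $U^{-1}$ to $\mathcal V^\perp$ is therefore uniform.

If a new point has a nonzero component orthogonal to $\mathcal V$, the preimage of that component thus has a uniform direction in $(U^{-1}\mathcal V)^\perp$. We can generate this direction by projecting a fresh standard Gaussian matrix. Up to time $t^*$, we need at most $P$ independent such matrices. Let $Z\subseteq\mathbb R^{d'}$ be the span of the rows of all $P$.

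Multiplication by $B_j$ on the left keeps rows in $Z$, and $g\in\mathcal K_0$. By induction and Lemma D.2, at every time $t\le t^*$,
$$U^{-1}\mathcal V\subseteq\{xf^\top+R:\ x\in\mathcal K_t,\ \text{all rows of }R\text{ lie in }Z\}.$$
Let $\Pi$ be the orthogonal projector onto $Z$. Multiplying on the right by $\mathrm{Id}-\Pi$ shows that an output produced by time $t^*$ has squared error at least
$$(1-\|\Pi f\|^2)\operatorname{dist}(w^*,\mathcal K_{t^*})^2.$$

Suppose that the worst-case expected running time is less than $t^*/8$. Markov's inequality gives three estimates.

- The algorithm stops by $t^*$ with probability at least $7/8$.
- Since $\mathbb E\|\Pi f\|^2=dP/d'=1/16$, we have $\|\Pi f\|^2\le1/2$ with probability at least $7/8$.
- By the hypothesis and Lemma D.2, $\operatorname{dist}(w^*,\mathcal K_{t^*})^2\ge\|w_m^*\|^2/2$ with probability at least $3/4$.

All three events occur with probability at least $1/2$. By Lemma D.1, the expected squared error is then at least $\|w_m^*\|^2/8>\epsilon\|w^*\|^2$. Hence the accuracy requirement fails for some $U$. ∎

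## E Proofs of Proposition 3.2 and Corollary 3.3

### E.1 Proof of Proposition 3.2

It suffices to prove the two terms of (4) separately.

For the first, take all $\delta_\ell=1$ and $m=\lfloor\frac18\sqrt\nu\log(1/\epsilon)\rfloor$. Then (17) holds, and $t_m\ge m$ because $X\ge1$. Lemma D.3 applies with $t^*=m/2$.

For the second, divide the links into $J$ consecutive *windows*. Each window has $N/M$ links with $\delta_\ell=M^{-1/2}$, followed by one link with $\delta_\ell=1/M$. By (18), the first $N/M$ ranks in a window are uniform on $\{1,\dots,M\}$. The last rank equals $M$ with probability $M/(2M-1)>1/2$.

**Number of windows.** Let $\Lambda=\log(1+M/\sqrt\kappa)$. One window contributes at most
$$\frac NM\log\Big(1+\sqrt{12M/\kappa}\Big)+\log\Big(1+M\sqrt{12/\kappa}\Big)$$
to the left side of (17). The second term is at most $\sqrt{12}\,\Lambda$. If $N=M$, the first term is no larger than the second. Otherwise it is at most $2\sqrt{12}\min(1,M/\sqrt\kappa)\le10\Lambda$. Hence (17) holds with
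$$J=\left\lfloor\frac{\log(1/\epsilon)}{112\,\Lambda}\right\rfloor,$$
and $J\ge384$ for small $\epsilon$.

**Duration of a window.** Call a window *good* if its first $N/M$ ranks sum to at least $N/2$ and its last rank is $M$. Windows are good independently, each with probability at least $1/4$.

Consider a good window with links $\ell+1,\dots,\ell'$. At least $\lceil N/2\rceil$ tasks start during $[t_\ell,t_{\ell'-1})$. By time $t_{\ell'}$, every worker has completed a task begun at or after $t_{\ell'-1}$. By A2, all tasks begun earlier have then ended. Thus $t_{\ell'}-t_\ell$ is at least the longest duration among the first $\lceil N/2\rceil$ tasks started at or after $t_\ell$.

Condition on the ranks, the input, and the algorithm's own randomness. Number the tasks in the order in which they start, with i.i.d. durations $X_1,X_2,\dots$. Whether task $i$ is the first to start at or after $t_\ell$ is determined by $X_1,\dots,X_{i-1}$. The groups of $\lceil N/2\rceil$ tasks associated with different good windows are disjoint. Their durations are therefore independent copies of $X$.

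Since $\mathbb P(X\ge Q(N))\ge1/N$, each group contains a duration of at least $Q(N)$ with probability at least $1-e^{-1/2}>1/3$. The number of windows lasting at least $Q(N)$ thus stochastically dominates a binomial variable with parameters $J$ and $1/12$. Chebyshev's inequality gives
$$\mathbb P\big(t_m\le JQ(N)/24\big)\le48/J\le1/8.$$
By Lemma D.3, $T(\epsilon)\ge JQ(N)/192$, which is the second term of (4). ∎

### E.2 Proof of Corollary 3.3

For $\kappa\ge M^2$, we have $N=M\lceil\sqrt M\rceil$. For small $\epsilon$, we have $\log(\kappa/\epsilon)\le2\log(1/\epsilon)$. Using $\log(1+x)\le x$ in (4), the slowdown is at least $c(1+Q(N)/M)$. Under the tail assumption of Proposition 3.1, it is $O(1+N^{1/a}/M)$.

If $\mathbb P(X>t)=O(t^{-3/2})$, the upper bound with $a=3/2$ is constant. Conversely, a bounded slowdown implies $Q(N)\le C'M$ for some $C'$ and all $M$. Then $\mathbb P(X>C'M)\le1/N\le M^{-3/2}$, which proves the first statement.

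The second statement follows from $Q(N)=N^{1/a}$ when $a\le3/2$, and from the first statement otherwise. ∎

## F Proof of Proposition 3.4

Use (16) with $\delta_\ell=M^{-1/2}$ for all $\ell\ge1$ and $m=\lfloor\frac18\sqrt{\nu/M}\log(1/\epsilon)\rfloor$. Then (17) holds, and $m\ge8$ for small $\epsilon$.

**Accuracy requires many chains.** Here $u_{\ell,j}=\mathbf 1_j$. Coordinates are indexed by words over $\{1,\dots,M\}$, and $F_j$ couples a word only with its extension by the letter $j$. Say that a chain of tasks *spells* the word formed by its workers. By induction along the partial order, every nonzero coordinate of a task's gradient is spelled by a chain among that task and its predecessors.

The output therefore vanishes on all words that no chain spells. All coordinates of $w_m^*$ are equal. By Lemma D.1, $\epsilon$-accuracy requires a uniform word of length $m$ to be spelled with probability at least $1/2$, over the word and the choice of dataflow.

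**Many chains contain a slow one.** Fix the dataflow, and add a dummy task $v_0$ preceding all others. For a task $v$, let $h(v)$ be the expected length of the longest prefix of an infinite uniform word that is spelled by a chain of successors of $v$. The function $h$ is non-increasing along the partial order. Averaging over the dataflow, $\mathbb Eh(v_0)\ge m/2$.

Let $v^j$ be the first task of worker $j$ among the successors of $v$, and put $h(v^j)=-1$ if there is none. Each worker's tasks are totally ordered, so it is optimal to spell a first letter $j$ with $v^j$. Hence
$$\frac1M\sum_j\big(h(v)-h(v^j)\big)=1.$$
The terms are non-negative. By Markov's inequality, if $h(v)>1$, then $v$ has at least $\lceil M/2\rceil$ successors with $h\ge h(v)-2$.

List all tasks by non-increasing $h$, breaking ties consistently with the partial order. Build a chain from $v_0$ as follows. From the current task, inspect the durations of its first $\lceil M/2\rceil$ successors in the list, one at a time. Move to the first that lasts at least $Q(M)$, or to the last one inspected if there is none.

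Each move lowers $h$ by at most $2$, so we can make $\lfloor h(v_0)/2\rfloor$ moves. The successors of the new task come later in the list than every task inspected so far, so their durations are still unrevealed. Each move therefore selects a duration of at least $Q(M)$ with probability at least $1-e^{-1/2}>1/3$.

The tasks of a chain run one after another. The expected running time is thus at least $\frac13Q(M)(m/4-1)\ge mQ(M)/24$, which proves the proposition. ∎
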